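# Bilateration Is Asymptotically Optimal for Angle-Based Localization of Spread-Out Random Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much is lost when a planar network is localized from exact angle measurements by the bilateration localization protocol (BLP), in which a sensor waits for two localized neighbors and intersects two lines. Sensors form a Poisson process, pairs within sensing range are linked independently with fixed mean degree $c$, and anchors know their positions and local frames. The number of sensors per sensing disk is a sufficiently large constant, and the expected network size $n$ tends to infinity. BLP and unrestricted localization are shown to have the same threshold $c_*\approx3.588$. Below it, every method needs linearly many anchors to localize a positive fraction of the sensors, wherever the anchors are placed. Above it, BLP started from one patch of anchors of bounded size localizes an explicit fraction $\beta(c)>0.749$ of the sensors, up to an arbitrarily small error, in $O(\sqrt n)$ steps. No method with $o(n)$ anchors does asymptotically better. Consequently, above the threshold, one subframework with a bilateration ordering covers every angle fixable subframework, apart from an arbitrarily small fraction of the network. Optimality is also proved for randomly scattered anchors, for all but countably many $c$.

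**Index Terms:** Network localization, angle rigidity, bilateration, bootstrap percolation, threshold saturation.

## I. Introduction

In network localization, some sensors (the anchors) know where they are, and the others must infer their positions from measurements involving their neighbors. Two questions arise for any type of measurement. The first is which sensors are determined by the data. The second is which of them can be found by a procedure simple enough to run on the sensors themselves.

For ranges [2] and for bearings in a common frame [3], the first question belongs to rigidity theory. Jing, Wan and Dai [1] considered angles measured in unaligned local frames. They proved that a non-degenerate bilateration ordering makes a framework angle fixable, and they introduced the finite-time protocol BLP. Huang, Jing, Zhao and Song [4] have since shown that generic angle fixability in the plane is equivalent to having a spanning Laman subgraph, and have given an asymptotically convergent distributed estimator. No Laman graph of minimum degree three has a bilateration ordering. In the worst case, therefore, BLP falls short of what the measurements permit.

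For random networks, lateration orderings are known to exist in disk graphs of sufficiently large, growing degree [2], [5]. Iterative localization was related to bootstrap percolation in [6], and growth from local outbreaks at logarithmic degree is studied in [7]. At bounded degree, sharp results are available for the Erdős–Rényi graph, which has no sensing range. There a giant rigid component appears at mean degree $3.588\ldots$ [8], [9], which is the 2-orientability threshold [10], [11]; see [12] for higher dimensions. Bilateration does not find this component: at any constant mean degree, $o(n)$ random anchors localize only $o(n)$ sensors [13].

In this paper, we show that this gap closes when links have a finite range that is large compared with the spacing of the sensors. We use the spread-out random connection model [14] with exact measurements, and anchors are assumed to know their frames. In each statement below, the mean degree $c$ and a tolerance $\varepsilon$ are fixed first, the sensor density is a sufficiently large constant, and the network then grows.

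- For $c>c_*\approx3.588$, BLP started from a patch of anchors of bounded size localizes at least $(\beta(c)-\varepsilon)n$ sensors in $O(\sqrt n)$ steps, with probability at least $1-\varepsilon$. With high probability, no placement of $o(n)$ anchors makes more than $(\beta(c)+\varepsilon)n$ sensors localizable (Theorem 4).
- For $c<c_*$, with high probability every set of $a$ anchors makes only $O(a\log(2+n/a))$ sensors localizable (Theorem 4). The number of anchors needed to localize a positive fraction thus drops from linear to bounded at $c_*$.
- When each sensor is an anchor with a fixed probability, BLP finds all but $\varepsilon n$ of the localizable sensors with high probability, for all but countably many $c$ (Theorem 5).
- For $c>c_*$, the sufficient condition for angle fixability in [1] is, with high probability, necessary up to $\varepsilon n$ vertices (Corollary 1). Range-based trilateration has the larger threshold $5.75\ldots$ (Corollary 2).

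The mechanism is threshold saturation by spatial coupling, discovered in coding theory [15], [16]. Our use of a potential follows [17], and the converse is an area argument in the manner of [18], [19]. The closest earlier result in method is due to Walzer [20], who proved that peeling reaches the orientability threshold in hypergraphs coupled along a line, with a window containing a fixed fraction of all vertices. BLP is a growth process and works on the opposite side of that threshold. Here, moreover, the seed and the range stay bounded as the network grows. The process must therefore pass atypical regions, and the converse must hold for anchors placed in the most favorable ones.

Section II collects preliminaries, and Section III formulates the problem. Section IV shows that the protocol spreads, and Section V bounds what any method can achieve. Section VI combines these results, and Section VII concludes. Three technical proofs are given in the Appendix.

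**Notation:** For a graph $\mathcal G=(\mathcal V,\mathcal E)$ and $S\subset\mathcal V$, $e(S)$ is the number of edges inside $S$, and $\mathcal G[S]$ is the induced subgraph. Edges are also called links. $\mathrm{Po}(x)$ is a Poisson variable of mean $x$. We write $*$ for convolution, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R^2)$, and $|\cdot|_\infty$ for the maximum norm. "With high probability" (w.h.p.) means with probability tending to one as the deployment region grows, all other parameters being fixed.

## II. Preliminaries

### A. Rigidity in the Plane

A framework $(\mathcal G,p)$ gives each vertex $i$ a position $p_i\in\mathbb R^2$. It is *generic* if the coordinates are algebraically independent. Following [1], it is *angle fixable* if every configuration with the same unsigned angles between adjacent edges is similar to $p$. We use this term for frameworks with at least three vertices. A *bilateration ordering* starts with a triangle, and each later vertex has at least two earlier neighbors. For generic $p$ such an ordering is non-degenerate, and it implies angle fixability [1, Theorem 1].

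A *parallel motion* is a solution $y$ of the linear equations
$$(p_i-p_j)^\perp\cdot(y_i-y_j)=0,\qquad (i,j)\in\mathcal E. \tag{1}$$
For small $|t|$, the configurations $p$ and $p+ty$ have the same bearings on all edges. Combinations of translations and dilations are *trivial* motions. Turning each $y_i$ through a right angle converts (1) into the equations of infinitesimal distance rigidity, so Laman's theorem applies.

**Lemma 1** ([21], [22]). *Let $p$ be generic. An edge set gives independent rows in (1) if and only if each nonempty subset with $s$ end vertices has at most $2s-3$ edges. A graph on $s\ge2$ vertices has only trivial motions if and only if its rank is $2s-3$, and it is then called rigid. Complete graphs are rigid. Deleting an edge from a minimal dependent set leaves a rigid graph on the same vertices.*

### B. Activation Processes

Fix an integer $k\ge2$ and give each vertex $i$ a *demand* $\kappa_i\in\{0,\dots,k\}$. Write $\kappa(S)=\sum_{i\in S}\kappa_i$. In the *activation process* with seed set $A$, the seeds are active at step 0. Any other vertex $i$ becomes active at the first step $\tau\ge1$ such that at least $\kappa_i$ of its neighbors were active at step $\tau-1$. Active vertices stay active.

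**Definition 1.** A set $T\supset A$ is *supported by $A$* if each $i\in T\setminus A$ can be assigned $\kappa_i$ of its edges in $\mathcal G[T]$, with no edge assigned twice.

The active set is always supported by the seeds, since each vertex can be assigned edges to vertices activated before it. A general supported set allows these dependencies to form cycles.

The demands will be independent copies of a variable $\kappa$ with $\mathbb P(\kappa>0)>0$. Define
$$g(x)=\mathbb P(\mathrm{Po}(x)\ge\kappa),\qquad F(x)=\int_0^xg=\mathbb E(\mathrm{Po}(x)-\kappa)^+,$$
$$m(c)=\max_{x\ge0}\Big\{F(x)-\frac{x^2}{2c}\Big\}. \tag{2}$$
The function $g$ is continuous, strictly increasing and less than one, and $F$ is convex. Define $\beta(c)$ by letting $c\beta(c)$ be the smallest maximizer in (2). We call $c$ *regular* if the maximizer is unique.

**Lemma 2.**

*(i) The function $\beta$ satisfies $\beta(c)=g(c\beta(c))$. It is nondecreasing, left-continuous, and continuous at regular $c$, and $\beta(c)\to1$ as $c\to\infty$. All but countably many $c$ are regular.*

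*(ii) We have $m(c)=\frac12\int_0^c\beta(t)^2dt$ and $m(c)\ge c/2-\mathbb E\kappa$.*

*(iii) Suppose $\kappa\equiv k$, and let $c_k=\inf_{x>0}x^2/(2F(x))$. Then $c_k\ge1$, and $\beta(c)=0$ for $c<c_k$. Every $c>c_k$ is regular, and $\beta(c)$ is then positive and is the largest root of $\beta=g(c\beta)$.*

*Proof.* See Appendix. ∎

### C. Dependent Percolation

Let each site of $\mathbb Z^2$ be open or closed. Paths use nearest-neighbor steps, whereas *closed clusters* are components of closed sites with diagonal steps also allowed. A site is *free* if no closed cluster contains it or separates it from infinity. In particular, free sites are open. A random configuration has *range $r$* if its restrictions to any two sets at maximum-norm distance more than $r$ are independent.

**Lemma 3.** *For every integer $r\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for all stationary configurations of range $r$ in which a site is closed with probability at most $\delta$.*

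*(i) Each site is free with probability at least $1-\varepsilon$.*

*(ii) With probability tending to one as $N\to\infty$, uniformly over these laws, any two free sites of $[0,N]^2$ are joined by an open path of at most $11N$ steps that stays within distance $\sqrt N$ of the rectangle they span.*

*Proof.* This is a standard Peierls estimate; see Appendix. ∎

## III. Angle-Based Localization of Random Sensor Networks

### A. Problem Formulation

*1) Network model.* Fix an even, bounded, Riemann integrable probability density $\varphi$ on $\mathbb R^2$ that vanishes outside the unit disk and is bounded away from zero near the origin. The uniform density on the disk is an example. Put $\bar\varphi=\sup\varphi$.

Sensors form a Poisson process of intensity $\lambda\ge c\bar\varphi$ in $[0,L)^2$, and $n=\lambda L^2$ is their expected number. Given the positions, each pair is linked independently with probability
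$$\frac c\lambda\,\varphi(p_i-p_j). \tag{3}$$
Thus the sensing range is one, a sensing disk holds $\pi\lambda$ sensors on average, and the mean degree away from the boundary is $c$. The positions are almost surely generic. When convenient, we regard the network as a restriction of the same model on the whole plane.

*2) Sensing capability.* Each sensor measures the bearings of its neighbors in its own orthonormal frame, which may have either handedness.

**Assumption 1.** Measurements are exact, and every anchor knows its position and its local frame.

An anchor linked to two other anchors can compute its frame from positions and measurements. The condition on frames is therefore automatic in the setting of [1, Theorem 10], and in particular for a triangle of anchors.

**Definition 2.** A sensor is *localizable* if it has the same position in every assignment of positions and frames that agrees with the anchor data and the measurements.

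*3) The protocol.* We use BLP [1] in the following form. A localized sensor sends each neighbor one message, containing its position and the global bearing of their link. A sensor holding two messages intersects the two lines to obtain its position. It then knows two independent directions in both the local and the global frame, which determines its frame, and it becomes localized.

For generic positions, BLP is the activation process with $\kappa\equiv2$ and the anchors as seeds.

### B. Localizability and Supported Sets

**Lemma 4.** *Let $p$ be generic and $\kappa\equiv2$.*

*(i) For any anchor set $A$, the localizable sensors lie in a set $T$ that is supported by $A$ and in which every sensor is joined to $A$ by a path in $\mathcal G[T]$.*

*(ii) The vertex set of an angle fixable subframework is connected and is supported by any two of its vertices.*

*Proof.* (i) Let $T$ consist of the sensors at which every parallel motion vanishing on $A$ also vanishes. A sensor outside $T$ can be displaced without changing any bearing, frame or anchor, so it is not localizable. If $|A|\le1$, a translation or dilation shows that $T=A$.

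Suppose $|A|\ge2$, and form $\hat{\mathcal G}$ by adding all edges between anchors. A motion of $\hat{\mathcal G}$ differs by a trivial motion from one that vanishes on $A$, and hence on $T$. The row of any pair $f\subset T$ therefore lies in the row space of $\hat{\mathcal G}$.

If $f$ is not an edge, take a minimal dependent subset of $\hat{\mathcal G}+f$ containing $f$, and delete $f$. The remaining graph is rigid by Lemma 1 and contains two points of $T$, so all its vertices lie in $T$. Hence $\hat{\mathcal G}[T]$ spans the rows of all pairs in $T$. It is therefore rigid, and in particular connected.

Extend a basis of the complete graph on $A$ to a basis of $\hat{\mathcal G}[T]$. This adds $2|T\setminus A|$ links of $\mathcal G$, each with a non-anchor end. By Lemma 1, any collection of these links whose non-anchor ends form a set $S$ has at most $2|S|$ members. Hall's theorem assigns each link to a non-anchor end so that no sensor receives more than two. By counting, every sensor of $T\setminus A$ receives exactly two.

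(ii) Apply the same construction to the subframework, with two of its vertices as anchors. If a motion $y$ vanishes at them, then for small $|t|$ the configuration $p+ty$ is similar to $p$, with two points fixed. It is therefore $p$ or the mirror image of $p$, and continuity gives $y=0$. Thus $T$ is the whole vertex set. ∎

Lemma 4 places the localizable set between the active set and a supported set. The next two sections estimate these two sets for a general demand law. Constants may depend on $\varphi$, $c$, $\varepsilon$ and that law, but on $\lambda$ only where stated.

## IV. Spreading of the Protocol

### A. A Profile That Can Be Moved

For $0<h\le1/2$, divide the plane into *cells* $h(x+[0,1)^2)$ indexed by $x\in\mathbb Z^2$. Put
$$K(x)=h^2\inf\{\varphi(z):|z-hx|_\infty\le h\},\qquad \mathcal D=\{(0,0),\pm(1,0),\pm(0,1)\}.$$
The kernel $K$ is even, and $\sum_xK(x)\to1$ as $h\to0$.

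We look for a finitely supported density of active sensors that, in one step, produces more than any of its translates by one cell.

**Lemma 5.** *Let $0<b<\beta(c)$. There is $R$ such that, for every sufficiently small $h$, some $w:\mathbb Z^2\to[0,1)$ satisfies $w(0)>b$, $w(x)=0$ for $|hx|_\infty>R$, and*
$$g\Big(c\sum_yK(x-y)w(y)\Big)>w(x-v) \tag{4}$$
*whenever $v\in\mathcal D$ and $w(x-v)>0$.*

*Proof.* By left-continuity, choose $t<c$ with $\beta(t)>b$. Let $Q=[0,R]^2$, and define
$$u_0=\beta(t)\mathbf 1_Q,\qquad u_{j+1}=\mathbf 1_Q\,g(t\varphi*u_j).$$
Lemma 2(i) gives $u_1\le u_0$. Hence $u_j$ decreases to a function $u=\mathbf 1_Q\,g(tU)$, where $U=\varphi*u$ is uniformly continuous.

To see that the limit does not collapse, consider
$$\Psi(f)=\int_QF(t\varphi*f)-\frac t2\langle f,\varphi*f\rangle .$$
With $\Delta=u_j-u_{j+1}\ge0$, convexity of $F$ gives
$$\Psi(u_{j+1})-\Psi(u_j)\ge-t\langle u_{j+1},\varphi*\Delta\rangle+\frac t2\langle u_j+u_{j+1},\varphi*\Delta\rangle=\frac t2\langle\Delta,\varphi*\Delta\rangle\ge0.$$
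Consequently
$$\Psi(u)\ge\Psi(u_0)\ge m(t)R^2-O(R). \tag{5}$$

In the other direction, $\langle u,U\rangle\le\langle u,u\rangle$. On $Q$ we have $g(tU)=u$, so convexity gives $F(tu)\ge F(tU)+tu(u-U)$. Therefore
$$\Psi(u)\le\int_Q\Big(F(tU)-tuU+\frac t2u^2\Big)\le\int_Q\Big(F(tu)-\frac t2u^2\Big). \tag{6}$$
Since $t\beta(t)$ is the smallest maximizer in (2), the maximum of $F(ta)-ta^2/2$ over $a\in[0,b]$ is strictly less than $m(t)$. For large $R$, (5) and (6) thus force $u>b$ at some point of $Q$. Fix such an $R$, and translate $Q$ so that this point is the origin.

Next, $U>0$ on $Q$. Indeed, suppose $U(z)=0$ with $z\in Q$. Since $\varphi$ is positive near the origin and $u$ is continuous on $Q$, the function $u=g(tU)$ vanishes on a neighborhood of $z$ in $Q$, and so does $U$. The zero set of $U$ is thus both open and closed in $Q$. It is empty because $u(0)>0$. By compactness, $U\ge\gamma$ on $Q$ for some $\gamma>0$.

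Set $w(x)=u(hx)$. As $\varphi$ and $u$ are bounded and Riemann integrable,
$$\sup_x\Big|\sum_yK(x-y)w(y)-U(hx)\Big|\to0\qquad(h\to0).$$
If $w(x-v)>0$, then $z=h(x-v)$ lies in $Q$, and uniformly in $x$ and $v$,
$$c\sum_yK(x-y)w(y)\ge cU(z)-o(1)\ge tU(z)+(c-t)\gamma-o(1).$$
For small $h$ this exceeds $tU(z)$. Applying $g$ gives (4). ∎

### B. From the Profile to the Random Network

The active set depends on the links, so it cannot be treated as a fresh random seed at each step. We avoid this problem by attaching randomness to the order of activation. This is a spatial version of the construction in [23], [13].

Fix $R,h,w$ as in Lemma 5, and put $\mu=\lambda h^2$. Give each Poisson sensor $i$ in cell $x$ independent Bernoulli marks
$$\xi_i(y,j),\qquad y\in\mathbb Z^2,\quad j\ge1,$$
of mean $cK(x-y)/\mu$. Call a site $z$ *open* if, for all $v\in\mathcal D$ and all $x$ with $w(x-z-v)>0$, cell $x$ contains at least $\mu w(x-z-v)$ sensors $i$ such that
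$$\sum_y\ \sum_{j\le\lceil\mu w(y-z)\rceil}\xi_i(y,j)\ge\kappa_i. \tag{7}$$
Call $z$ *interior* if $hz$ lies in the deployment region at distance at least $R+1$ from its boundary.

In the next lemma, the seeds may be the Poisson sensors in a prescribed set. They may also be extra sensors at prescribed positions, linked to the others by (3).

**Lemma 6.** *The open sites form a stationary configuration whose range is bounded independently of $\lambda$. A site is open with probability tending to one as $\lambda\to\infty$. The marks and the activation process can be coupled so that the following holds.*

*Let $z_0,\dots,z_\tau$ be a path of open interior sites. If every cell $x$ has at least $\mu w(x-z_0)$ seeds, then every cell $x$ has at least $\mu w(x-z_\tau)$ active sensors at step $\tau$.*

*Proof.* Openness of $z$ depends only on the marked sensors in cells within distance $R/h+1$ of $z$. The number of sensors in cell $x$ that satisfy (7) is Poisson. By the Poisson limit of the binomial law, its mean is
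$$\mu\Big[g\Big(c\sum_yK(x-y)w(y-z)\Big)+o(1)\Big]$$
as $\lambda\to\infty$. There are finitely many conditions, so (4) and Chebyshev's inequality give the claim about probabilities.

Thin the links so that a pair in cells $x,y$ is linked with probability exactly $cK(x-y)/\mu$. This can only delay activation. Number the active sensors of each cell in their order of activation, breaking ties by position. When the $j$-th sensor of cell $y$ becomes active, reveal its link to each inactive sensor $i$, declaring the link present if $\xi_i(y,j)=1$. Each pair is examined at most once, and each examination uses a new mark. The process therefore has the correct law.

Let $a_\tau(y)$ be the number of active sensors in cell $y$ at step $\tau$. Every Poisson sensor $i$ of the region with
$$\sum_y\sum_{j\le a_\tau(y)}\xi_i(y,j)\ge\kappa_i$$
is active at step $\tau+1$. Thus, if $a_\tau\ge\mu w(\cdot-z)$ and $z$ is open and interior, then $a_{\tau+1}\ge\mu w(\cdot-z-v)$ for every $v\in\mathcal D$. Induction along the path completes the proof. ∎

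**Theorem 1.** *Suppose $\beta(c)>0$, and let $0<\varepsilon<1$. There are $\lambda_0,L_0,\ell,C$ such that the following holds for $\lambda\ge\lambda_0$.*

*(i) Let $L\ge L_0$, and let the seeds be the sensors in the central square of side $\ell$. With probability at least $1-\varepsilon$, at least $(\beta(c)-\varepsilon)n$ sensors are active after $CL$ steps.*

*(ii) W.h.p., some seed set of $k+1$ mutually linked sensors activates that many sensors within $CL$ steps. If $\mathbb P(\kappa=0)>0$, the same holds for the empty seed set.*

*Proof.* (i) Apply Lemma 5 with $b\ge\beta(c)-\varepsilon/2$. Put $\ell=2R+2$ and $N=\lfloor L/h\rfloor$. For large $\lambda$, Lemma 6 allows us to apply Lemma 3 with tolerance $\varepsilon^2/8$.

Call a site of $[0,N]^2$ *deep* if its distance from the boundary exceeds $\sqrt N+(R+1)/h+1$. There are $(1-o(1))N^2$ deep sites. By Markov's inequality, the fraction of them that are not free exceeds $\varepsilon/4$ with probability at most $\varepsilon/2$. The central site $z_0$ fails to be free with probability at most $\varepsilon/8$.

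If $z_0$ is free, its openness with $v=0$ shows that the seed counts dominate $\mu w(\cdot-z_0)$. On the event in Lemma 3(ii), Lemma 6 then puts at least $\mu b$ active sensors in each free deep cell within $11N$ steps. Their total is at least
$$b(1-\varepsilon/4)(1-o(1))n\ge(\beta(c)-\varepsilon)n$$
for large $L$. The error terms are uniform in $\lambda$, which proves (i).

(ii) Split the sensors into independent Poisson processes: a main process of intensity $(1-\gamma)\lambda$ and a reserve of intensity $\gamma\lambda$. The main network has mean degree $c'=(1-\gamma)c$. By left-continuity, choose $\gamma>0$ so that $(1-\gamma)\beta(c')$ is positive and exceeds $\beta(c)-\varepsilon/2$. Carry out the construction in (i) for the main network, with tolerance $\varepsilon/2$ and small $h$.

For an integer $J$, call a $J\times J$ array of cells a *nucleus* if:

- each cell contains at least $\max(\mu,k+1)$ reserve sensors;
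- all reserve sensors in equal or adjacent cells of the array are linked;
- in the case $\mathbb P(\kappa=0)>0$, all these sensors have demand zero.

This event has positive probability, and disjoint arrays are independent. For fixed $J$, w.h.p. a nucleus therefore lies in the central square of side $L/2$. Select one by examining only the reserve network.

Any $k+1$ reserve sensors in one cell of the nucleus activate all its reserve sensors within $2J$ steps. If the demands are zero, no seeds are needed. We now use these sensors as the extra seeds of Lemma 6. Their counts dominate the profile at every site of the array farther than $R/h+1$ from its boundary.

The open sites of the main process are independent of the choice of nucleus. They are also ergodic, being stationary and of finite range. Hence one of these starting sites is free with probability tending to one as $J\to\infty$. The ergodic theorem also shows that the required fraction of deep sites is free w.h.p.

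The argument of (i) now activates at least $(\beta(c)-\varepsilon)n$ sensors within $2J+11N$ steps, which is at most $12L/h$ for large $L$. Letting $L\to\infty$ and then $J\to\infty$ shows that the failure probability tends to zero. ∎

## V. Limits of Localizability

### A. An Area Identity

We show that the spreading in Section IV already accounts for almost all the surplus of links over demands. This leaves no room for a substantially larger supported set.

Consider the network in a square of integer side $M$, and put $n_M=\lambda M^2$. Let $A_M$ be the set of sensors within distance $\sqrt M$ of its boundary. Couple the networks of different mean degrees $t$ by giving each pair one uniform variable. Define
$$\nu(t)=\max_S\{e_t(S)-\kappa(S\setminus A_M)\}, \tag{8}$$
where $e_t$ counts links at mean degree $t$. Since $e_t$ is supermodular, a union of maximizers is a maximizer. Let $S_t$ be the largest one. Then
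$$T\subset S_t\quad\text{for every set }T\text{ supported by }A_M. \tag{9}$$
Indeed, the links assigned to $T\setminus(S_t\cup A_M)$ lie inside $S_t\cup T$ but not inside $S_t$. Hence $S_t\cup T$ is also a maximizer.

For quantities depending on $M$ and $\lambda$, write $X\lesssim X'$ if
$$\limsup_{M\to\infty}\ \limsup_{\lambda\to\infty}\,(X-X')\le0.$$
Set
$$\bar\nu(t)=\frac{\mathbb E\nu(t)}{n_M},\qquad \sigma(t)=\frac{\mathbb E|S_t|}{n_M},\qquad q(t)=\frac1{\lambda n_M}\mathbb E\sum_{\{i,j\}\subset S_t}\varphi(p_i-p_j).$$

**Lemma 7.** *For every $t>0$, $m(t)\lesssim\bar\nu(t)\lesssim m(t)$. If $t$ is regular and $\beta(t)>0$, then also $\sigma(t)\lesssim\beta(t)$.*

*Proof.* We first prove that, for every $t>0$,
$$\beta(t)\lesssim\sigma(t),\qquad \beta(t)\big(\sigma(t)-\tfrac12\beta(t)\big)\lesssim q(t). \tag{10}$$
This is immediate if $\beta(t)=0$. Otherwise fix $0<b<\beta(t)$ and a profile from Lemma 5, and take $\sqrt M\ge2R+3$. The profile at some interior site then lies entirely in the boundary layer.

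For fixed $M$, all interior sites are open with probability tending to one as $\lambda\to\infty$. They form a rectangle. On this event, Lemma 6 and (9) show that each interior cell contains at least $\mu b$ sensors of $S_t$. This proves $b\lesssim\sigma(t)$.

On the same event, choose $S^0\subset S_t$ with $\lceil\mu b\rceil$ sensors in each interior cell. Every sensor $i$ at distance at least $R+4$ from the boundary satisfies
$$\sum_{j\in S^0\setminus\{i\}}\varphi(p_i-p_j)\ge\lambda b\sum_xK(x)-\bar\varphi .$$
Let $n_\partial$ count the sensors closer than this to the boundary. Sum the inequality with weight $1/2$ over $S^0$ and with weight 1 over $S_t\setminus S^0$. For large $\lambda$ this gives
$$\sum_{\{i,j\}\subset S_t}\varphi(p_i-p_j)\ge\Big(\lambda b\sum_xK(x)-\bar\varphi\Big)\Big(|S_t|-\frac{|S^0|}2-n_\partial\Big).$$
Here $|S^0|\le(b+1/\mu)n_M$ and $\mathbb En_\partial=O(n_M/M)$. The complementary event contributes $o(n_M)$ to $\mathbb E|S_t|$, by the Cauchy–Schwarz inequality. Hence
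$$b\sum_xK(x)\,\big(\sigma(t)-b/2\big)\lesssim q(t).$$
Since $0\le\sigma\le1$, letting $h\to0$ and $b\uparrow\beta(t)$ proves (10). In particular, $\beta(t)^2/2\lesssim q(t)$.

Now let $t'>t$. Given the network at $t$, an unlinked pair becomes linked at $t'$ with probability at least $(t'-t)\varphi(p_i-p_j)/\lambda$. Pairs already linked contribute only $O(1/\lambda)$ to $q(t)$. Using $S_t$ as a candidate in (8) at $t'$ therefore gives
$$(t'-t)q(t)\lesssim\bar\nu(t')-\bar\nu(t). \tag{11}$$
Sum (11) over a finite partition and let its mesh tend to zero. With $m(0)=\bar\nu(0)=0$, Lemma 2(ii) yields
$$m(t')-m(t)\lesssim\bar\nu(t')-\bar\nu(t),\qquad 0\le t<t'. \tag{12}$$
Taking the lower endpoint to be zero gives $m(t)\lesssim\bar\nu(t)$.

For the reverse inequality, (8) implies
$$\nu(t')\le e_{t'}(\mathcal V)-\kappa(\mathcal V)+k|A_M|+k|\mathcal V\setminus S_{t'}|.$$
By (10) and Lemma 2(ii),
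$$\bar\nu(t')\lesssim t'/2-\mathbb E\kappa+k(1-\beta(t'))\le m(t')+k(1-\beta(t')).$$
Together with (12), this gives $\bar\nu(t)\lesssim m(t)+k(1-\beta(t'))$. Letting $t'\to\infty$ proves the first assertion.

Finally, (11) now gives $q(t)\lesssim(m(t')-m(t))/(t'-t)$. If $t$ is regular, the right side tends to $\beta(t)^2/2$ as $t'\downarrow t$. Comparison with (10) gives $\sigma(t)\lesssim\beta(t)$ when $\beta(t)>0$. ∎

**Theorem 2.** *Let $c$ be regular, $\beta(c)>0$ and $\varepsilon>0$. For every sufficiently large $\lambda$ there is $\delta=\delta(\lambda)>0$ such that, w.h.p., every set supported by at most $\delta n$ seeds has at most $(\beta(c)+\varepsilon)n$ sensors.*

*Proof.* By Lemma 7, choose $M$ such that $\sigma(c)\le\beta(c)+\varepsilon/4$ for all large $\lambda$. Tile the plane by blocks of side $M$. For a block $B$, let $N_B$ be its number of sensors and $S_B$ its largest maximizer in (8). These data are independent and identically distributed over blocks.

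Let $T$ be supported by $A$, and let $B$ contain no member of $A$. Links have length at most one, so $T\cap B$ together with the boundary layer of $B$ is supported by that layer. By (9), $T\cap B\subset S_B$. Summing over the blocks that meet the region, and using Cauchy–Schwarz for those that contain seeds, we obtain
$$|T|\le\sum_B|S_B|+\Big(|A|\sum_BN_B^2\Big)^{1/2}.$$
By the law of large numbers, w.h.p. the first sum is at most $(\beta(c)+\varepsilon/2)n$ and $\sum_BN_B^2\le2(n_M+1)n$. Neither event involves $A$ or $T$. A sufficiently small $\delta$ completes the proof. ∎

### B. Below the Threshold

In this subsection, $\kappa\equiv k$ and $c<c_k$. Put
$$\eta=\min\{1/2,\ 1/c-1/c_k\}.$$
For a block $B$ of integer side $M$, let $Y_B$ be the largest size of a set $S$ of its sensors with $e(S)\ge(k-\eta/2)|S|$. The empty set is allowed.

**Lemma 8.** *For every fixed $M$ there is $\theta>0$ such that*
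$$\rho:=\mathbb E\big[\mathrm e^{\theta Y_B}\mathbf 1_{\{Y_B>0\}}\big]\to0\qquad(\lambda\to\infty).$$

*Proof.* See Appendix. ∎

At fixed $\lambda$, a large network still has many blocks with $Y_B>0$. The next theorem shows that no placement of seeds can take much advantage of them.

**Theorem 3.** *Let $\kappa\equiv k$ and $c<c_k$. There are $\lambda_0,C$ such that, for $\lambda\ge\lambda_0$, the following holds w.h.p. If $T$ is supported by a nonempty set $A$, and each sensor of $T$ is joined to $A$ by a path in $\mathcal G[T]$, then*
$$|T|\le C|A|\log(2+n/|A|).$$

*Proof.* Fix an integer $M\ge16k/\eta$, and take $\theta$ from Lemma 8. Write $s=|T|$ and $a=|A|$, and suppose that $s\ge8ka/\eta$.

There are $k(s-a)$ assigned links. Consider the $M^2$ integer translates of the tiling by blocks of side $M$. Each link is cut by at most a fraction $2/M$ of them. For some translate, therefore, at least
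$$(1-2/M)k(s-a)\ge(k-\eta/4)s$$
assigned links lie inside blocks. The number inside a block $B$ is at most
$$\min\{k|T\cap B|,\ e(T\cap B)\}\le(k-\eta/2)|T\cap B|+\frac\eta2Y_B.$$
It follows that
$$\sum_{B:\,B\cap T\ne\varnothing}Y_B\ge s/2. \tag{13}$$

Choose a spanning forest of $\mathcal G[T]$ with one tree rooted at each seed. Walk around each tree, using at most $2s$ steps in total. List each block with $Y_B>0$ the first time any walk visits it. For each seed we obtain a root block and a possibly empty list, which we encode by successive differences of block indices. The listed blocks are all distinct. If there are $j$ of them, the differences $z_1,\dots,z_j\in\mathbb Z^2$ satisfy $\sum_i|z_i|_\infty\le2s$.

Fix the translate, the root blocks and the lists. By independence and Markov's inequality, the probability that the listed variables $Y_B$ are all positive and sum to at least $s/2$ is at most
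$$\mathrm e^{-\theta s/2}\rho^j\le\mathrm e^{-\theta s/4}\prod_{i=1}^j\rho\,\mathrm e^{-\theta|z_i|_\infty/8}.$$
Take $\lambda$ so large that $\rho\sum_{z\in\mathbb Z^2}\mathrm e^{-\theta|z|_\infty/8}\le1/2$. Summing over the $a$ lists then gives at most $2^a\mathrm e^{-\theta s/4}$.

For large $L$, at most $n$ blocks meet the region. The number of multisets of $a$ root blocks is thus at most $(\mathrm e(1+n/a))^a$. Hence a pair $(A,T)$ with sizes $(a,s)$ exists with probability at most
$$M^2(2+n/a)^{4a}\mathrm e^{-\theta s/4}.$$
Choose $C\ge\max\{20/\theta,\ 8k/(\eta\log2)\}$. Summation over $s>Ca\log(2+n/a)$ and $a\ge1$ bounds the failure probability by a constant times
$$\sum_{a\ge1}(2+n/a)^{-a}.$$
This tends to zero by dominated convergence. ∎

## VI. Optimality of Bilateration

### A. Chosen Anchors

For $\kappa\equiv2$, the threshold in Lemma 2 is
$$c_*=c_2=\min_{x>0}\frac{x^2}{2\,(x-2+(x+2)\mathrm e^{-x})}=3.588\ldots$$
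For $c>c_*$, the number $\beta(c)$ is the largest root of
$$\beta=1-(1+c\beta)\mathrm e^{-c\beta}. \tag{14}$$

**Theorem 4.** *Consider the network of Section III under Assumption 1. Fix $\varphi$, $c\ne c_*$ and $0<\varepsilon<1$. There are $\lambda_0,L_0,\ell,C$ such that the following holds for each $\lambda\ge\lambda_0$.*

*(i) If $c<c_*$, then w.h.p. every nonempty anchor set $A$ makes at most $C|A|\log(2+n/|A|)$ sensors localizable.*

*(ii) If $c>c_*$, there is $\delta=\delta(\lambda)>0$ such that w.h.p. every set of at most $\delta n$ anchors makes at most $(\beta(c)+\varepsilon)n$ sensors localizable.*

*(iii) If $c>c_*$ and $L\ge L_0$, let the anchors be the sensors in the central square of side $\ell$. With probability at least $1-\varepsilon$, BLP localizes at least $(\beta(c)-\varepsilon)n$ sensors within $CL$ steps.*

*(iv) If $c>c_*$, then w.h.p. there is a triangle whose three vertices, used as the only anchors, make BLP localize at least $(\beta(c)-\varepsilon)n$ sensors within $CL$ steps.*

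*Proof.* Part (i) follows from Lemma 4(i) and Theorem 3. Every $c>c_*$ is regular with $\beta(c)>0$, so (ii) follows from Lemma 4(i) and Theorem 2. Parts (iii) and (iv) are Theorem 1 with $\kappa\equiv2$. ∎

**Remark 1.** In (i) and (ii), the anchors may be chosen after the whole network has been inspected. Both bounds remain valid if every sensor measures global bearings, because the motions in Lemma 4 preserve these. The time $O(L)=O(\sqrt{n/\lambda})$ in (iii) has the best possible order for protocols that communicate along links. Information about the anchors advances by at most one unit per step, and a sensor it has not reached cannot rule out a translation.

**Corollary 1.** *Fix $c\ne c_*$ and $\varepsilon>0$, and let $\lambda$ be sufficiently large. If $c<c_*$, then w.h.p. every angle fixable subframework has $O(\log n)$ vertices. If $c>c_*$, then w.h.p. there is a subframework with a non-degenerate bilateration ordering and at least $(\beta(c)-\varepsilon)n$ vertices, outside which every angle fixable subframework has at most $\varepsilon n$ vertices.*

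*Proof.* The first claim follows from Lemma 4(ii) and Theorem 3. For the second, let $T_0$ be the set localized in Theorem 4(iv) with tolerance $\varepsilon/2$. The order of localization is a bilateration ordering.

Let $T$ be the vertex set of an angle fixable subframework. Keep the link assignment of $T_0$, and use that of Lemma 4(ii) on $T\setminus T_0$. The latter links have an end outside $T_0$, so no link is used twice. Thus $T_0\cup T$ is supported by at most five sensors. Theorem 2 gives $|T_0\cup T|\le(\beta(c)+\varepsilon/2)n$, and hence $|T\setminus T_0|\le\varepsilon n$. ∎

Sequential trilateration locates a sensor from its ranges to three localized neighbors. It is the activation process with $\kappa\equiv3$, so Theorems 1 and 3 also give its threshold $c_3=5.75\ldots$

**Corollary 2.** *Fix $c\ne c_3$ and $0<\varepsilon<1$, and let $\lambda$ be sufficiently large. If $c<c_3$, then w.h.p. trilateration from any $a\ge1$ anchors localizes $O(a\log(2+n/a))$ sensors. If $c>c_3$, then for large $L$ a central patch of anchors of bounded side makes it localize a fraction of the sensors bounded away from zero, with probability at least $1-\varepsilon$.*

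For $c_*<c<c_3$, a bounded number of anchors therefore suffices for bilateration from angles, while trilateration from ranges needs linearly many.

### B. Scattered Anchors

Suppose instead that each sensor is an anchor independently with probability $\alpha\in(0,1)$. Give anchors demand 0 and all other sensors demand 2, so that
$$F(x)=\alpha x+(1-\alpha)\big(x-2+(x+2)\mathrm e^{-x}\big).$$
Let $\beta_\alpha(c)$ be the corresponding fraction defined by (2).

**Theorem 5.** *Fix $\alpha\in(0,1)$, $\varepsilon>0$ and a regular $c$; this excludes at most countably many values of $c$. Under Assumption 1, for every sufficiently large $\lambda$, w.h.p. the number of localizable sensors and the number localized by BLP both lie within $\varepsilon n$ of $\beta_\alpha(c)n$.*

*Proof.* We have $\beta_\alpha(c)\ge g(0)=\alpha>0$. Up to a delay of one step, BLP is the activation process with these demands and no seeds. Theorem 1(ii) gives the lower bound. By Lemma 4(i), the localizable sensors lie in a set that, for these demands, is supported by the empty set. Theorem 2 gives the upper bound. ∎

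**Example 1.** Numerical solution of (14) gives the following values.

| $c$ | $\downarrow c_*$ | 4 | 5 | 6 |
|---|---|---|---|---|
| $\beta(c)$ | 0.749 | 0.856 | 0.950 | 0.981 |

For $c=4$ and $\alpha=0.001$, bilateration on an Erdős–Rényi graph stops at the smallest root of $\beta=g(c\beta)$ [13], which is about $0.001$. The limiting fraction in Theorem 5 is about $0.856$, with the same mean degree and the same proportion of anchors.

**Remark 2.** The constants $\lambda_0$ and $\ell$ are not estimated here, and they depend on the distance of $c$ from the threshold. Theorem 4(iv), the second part of Corollary 1 and Theorem 5 use a rare nucleus, so they may require a network that is very large relative to $\lambda$. Theorem 4(iii) does not use one, and its constant $L_0$ is independent of $\lambda$.

## VII. Conclusions

This paper compared bilateration with unrestricted localization in spread-out planar networks of bounded mean degree, under exact measurements. In the limit of large networks and then large sensor density, the two have the same threshold $3.588\ldots$ and localize the same fraction of sensors above it. The lower bound comes from a finitely supported profile that the protocol carries through the network. The upper bound comes from the same profile, through an area identity. The results do not cover the threshold itself, noisy measurements, or disk graphs in which every pair within range is linked.

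## Appendix: Proofs for Lemmas 2, 3 and 8

*Proof of Lemma 2.* Since $0\le F(x)\le x$, maximizers in (2) exist and lie in $[0,2c]$. Each satisfies $x=cg(x)$. This includes $x=0$, which can be a maximizer only if $g(0)=0$.

If $x,x'$ are maximizers at $c<c'$, adding their optimality inequalities gives $x\le x'$. Also, limits of maximizers are maximizers. These two facts give the monotonicity and continuity claims. The intervals spanned by the maximizers at distinct irregular values have nonempty, disjoint interiors, so there are at most countably many such values.

The function $m$ is convex in $1/c$, and hence locally Lipschitz in $c$. Wherever it is differentiable, (2) gives $m'(c)=\beta(c)^2/2$. Since $0\le m(c)\le c/2$, the integral formula follows. Using $x-\mathbb E\kappa\le F(x)\le x$, we obtain
$$\frac c2-\mathbb E\kappa\le m(c)\le\frac c2-\frac c2(1-\beta(c))^2.$$
This proves the remaining claims in (i) and (ii).

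For (iii), $F(x)\le x^2/2$ gives $c_k\ge1$. If $c<c_k$, zero is the only maximizer. If $c>c_k$, the maximum is positive. The derivative $g'(x)=\mathrm e^{-x}x^{k-1}/(k-1)!$ takes each positive value at most twice, so $cg(x)-x$ has at most three zeros. One is $0$, and the objective in (2) initially decreases. A second zero therefore precedes the first positive maximizer. That maximizer is the third zero, so it is the largest zero and the only maximizer. ∎

*Proof of Lemma 3.* Any $s$ sites contain at least $s/(2r+1)^2$ sites at mutual distance more than $r$. They are thus all closed with probability at most $\delta_1^s$, where $\delta_1=\delta^{1/(2r+1)^2}$. With diagonal steps allowed, at most $64^s$ connected sets of size $s$ contain a given site.

For small $\delta$, all closed clusters are therefore finite. A cluster of size $s$ that contains or encloses a site comes within distance $s$ of it. A site thus fails to be free with probability at most $\sum_{s\ge1}(2s+1)^2(64\delta_1)^s$, which proves (i). The same count shows that, with probability tending to one, every closed cluster meeting $[0,N]^2$ has fewer than $\sqrt N/2$ sites.

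For each pair $z,z'$ in $[0,N]^2$, fix a shortest lattice path $\Gamma$ between them. If the closed clusters meeting $\Gamma$ have at least $N$ sites in total, then some connected set containing $z$ has at most $3N+1$ sites, of which at least $N$ are closed. This has probability at most $(3N+1)128^{3N+1}\delta_1^N$. For small $\delta$, the sum over all pairs tends to zero.

Let $z,z'$ be free, and suppose neither exceptional event occurs. We use [24, Lemma 2.23]: if a finite set is connected with diagonal steps allowed, then the sites adjacent to it in that sense and lying in the infinite nearest-neighbor component of its complement form a nearest-neighbor connected set. For a closed cluster, this outer boundary is open.

Follow $\Gamma$ from $z$. Just before entering a closed cluster, go along its outer boundary to the site that follows the last visit of $\Gamma$ to that cluster. Both ends of this detour lie on the outer boundary, because they are joined to $z$ and $z'$, respectively, without meeting the cluster. The resulting open route uses at most $2N+1+8N$ distinct sites and stays within $\sqrt N$ of $\Gamma$. Removing loops proves (ii). ∎

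*Proof of Lemma 8.* For a block of side $M$, let
$$Z_M=\max_S\{e(S)-(k-\eta)|S|\},$$
so that $Y_B\le2Z_M/\eta$.

*Step 1: $\mathbb EZ_M=o(\lambda)$.* Introduce independent auxiliary demands, equal to $k-1$ with probability $\eta$ and to $k$ otherwise. Their function $F$ satisfies
$$F(x)\le\frac{x^2}{2c_k}+\frac{\eta x^2}2\le\frac{x^2}{2c},$$
so $m(c)=0$ for this law. The auxiliary demands are independent of the network and have mean $k-\eta$. Using a maximizer of $Z_M$ in (8) therefore gives $\mathbb EZ_M\le\mathbb E\nu(c)$. By Lemma 7, $\mathbb EZ_M/n_M\lesssim0$.

Taking the union of maximizers in $j^2$ subsquares gives $\mathbb EZ_{jM}\ge j^2\,\mathbb EZ_M$. Letting $\lambda\to\infty$ and then $j\to\infty$ proves the claim for every fixed $M$.

*Step 2: for each $\zeta>0$ there is $\chi>0$ such that $\mathbb P(Z_M>\zeta\lambda)\le\mathrm e^{-\chi\lambda}$ for large $\lambda$.* Let $Z^{(j)}$ denote $Z_M$ for exactly $j$ independent uniform sensors. Adding a sensor increases this variable by an amount between zero and the degree of that sensor. With at most $2n_M$ sensors, the expected degree given the positions is at most $d=2M^2c\bar\varphi$.

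A Poisson variable of mean $n_M$ is at least $\lfloor n_M\rfloor$ with probability bounded away from zero. Monotonicity and Step 1 thus give $\mathbb EZ^{(\lfloor n_M\rfloor)}=o(\lambda)$. For a small fixed $\gamma\in(0,1)$ and $j=\lfloor(1+\gamma)n_M\rfloor$, it follows that $\mathbb EZ^{(j)}\le\zeta\lambda/2$ for large $\lambda$. The block has more than $j$ sensors with probability exponentially small in $\lambda$, so it remains to treat $Z^{(j)}$.

The conditional mean of $Z^{(j)}$ given the positions changes by at most $d$ when one sensor is moved. Given the positions, $Z^{(j)}$ changes by at most one when one link is changed, and the independent link indicators have total variance $O(\lambda)$. Apply the bounded differences inequality to the positions and Bernstein's inequality for martingales to the links [25]. In each case, a deviation of $\zeta\lambda/4$ has probability exponentially small in $\lambda$. This proves Step 2.

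*Step 3: the exponential moment.* If $Y_B=s>0$, then some $s$ sensors span at least $\lceil3s/2\rceil$ links. When $c\bar\varphi s\le\lambda$, the expected number of such sets is at most
$$\Big(\frac{\mathrm en_M}s\Big)^s\Big(\frac{c\bar\varphi s}\lambda\Big)^{3s/2}=\Big(\frac{C_1s}\lambda\Big)^{s/2},\qquad C_1=\mathrm e^2M^4(c\bar\varphi)^3.$$
Choose $\delta>0$ with $c\bar\varphi\delta\le1$ and $C_1\delta\le\mathrm e^{-4}$. For $\theta\le1$, dominated convergence gives
$$\mathbb E\big[\mathrm e^{\theta Y_B}\mathbf 1_{\{0<Y_B\le\delta\lambda\}}\big]\le\sum_{1\le s\le\delta\lambda}\mathrm e^s(C_1s/\lambda)^{s/2}\to0.$$

Finally, $Y_B$ is at most the Poisson number of sensors in $B$. Step 2 with $\zeta=\eta\delta/2$ and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\mathrm e^{\theta Y_B}\mathbf 1_{\{Y_B>\delta\lambda\}}\big]\le\exp\Big(\frac\lambda2\big[M^2(\mathrm e^{2\theta}-1)-\chi\big]\Big).$$
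This tends to zero if $\theta$ is small enough. ∎
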